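\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Matrix Smooth Sensitivity for Geo-Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A user holds a point $x$ in a metric space and must report $f(x)\in\R^m$ under pure Geo-Privacy (GP), in such a way that the errors of many users average out. The smooth sensitivity mechanism of Liang and Yi adapts its noise to $x$, but it measures sensitivity in the $\ell_1$ norm and needs a smoothing rate of at most $\eps/m$. We remove both dependences on $m$ in spaces of doubling dimension $d$. Our mechanism is calibrated to a Euclidean, or more generally matrix-valued, smooth bound with rate $\Theta(\eps/d)$. Its covariance is at most $O(d+\log\log(1/\beta))/\eps^2$ times that bound. Its bias is at most $\beta$ times the noise level, and is zero on domains of resolution $\beta/\eps$. For Lipschitz functions, the squared error thus grows as $m$ instead of $m^2$. We prove that the term $d$ is optimal, and that the doubly logarithmic term is optimal up to a triply logarithmic factor. We also obtain one mechanism that is as accurate, at every input, as the best unbiased mechanism for that input, with a budget that is $O(d+\sqrt{\log\log(1/\beta)})$ times larger. We give applications to batches of scalar queries and to Gaussian kernel density estimation.
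\end{abstract}

\section{Introduction}
The local model of Differential Privacy (DP) lets an analyst learn population statistics without being trusted with anyone's data. It protects all pairs of inputs equally, however. For locations or incomes this is costly, since hiding a difference of one meter is then no easier than hiding a difference of a thousand kilometers.

\paragraph{Geo-Privacy}
In Geo-Privacy (GP) \cite{ABCP13,CABP13,LY23}, the inputs lie in a metric space $(U,\dist)$ and the privacy loss between $x$ and $z$ may be as large as $\eps\dist(x,z)$. We consider $n$ users with inputs $x_1,\dots,x_n$ and an analyst who wants $\frac1n\sum_i f(x_i)$. Evaluating a nonlinear $f$ at noisy inputs leaves a bias that does not vanish with $n$. Each user should therefore send an estimate of $f(x_i)$ whose bias is zero or negligible.

\paragraph{One query}
Liang and Yi \cite{LY24} obtained such estimates by extending smooth sensitivity \cite{NRS07} to GP. Suppose that $f$ is real-valued, that $B(x)$ bounds its Lipschitz constant at $x$, and that $\ln B$ is $\gamma$-Lipschitz. For a \emph{smoothing rate} $\gamma\le\eps/6$, their mechanism is $\eps$-GP and unbiased, with variance $O(B(x)^2/\eps^2)$. A larger rate is better, because it lets $B$ decay faster away from the places where $f$ is steep.

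\paragraph{Many queries}
An analyst usually has many queries, such as the values of a density on a grid, so that $f$ maps into $\R^m$ with $m$ large. The mechanism of \cite{LY24} then loses in two ways. It needs a bound $B_1$ on the Lipschitz constant in the $\ell_1$ norm, which can be $\sqrt m$ times the Euclidean bound $B_2$. It also needs $\gamma\le\eps/m$, so it adapts less and less to $x$. Spherical Laplace noise \cite{LY23} uses the Euclidean norm, but its variance per coordinate grows linearly in $m$. Both have worst-case squared error of order $m^2$; see Table~\ref{tab}.

\begin{table}[ht]
\caption{Estimating $\frac1n\sum_i f(x_i)\in\R^m$ under pure $\eps$-GP, for $x_i\in\R^d$ and $m\ge d$. Here $K$ is the Euclidean Lipschitz constant of $f$, and constant factors are omitted. For large $n$, the last row is $\Omega(md/(\eps^2n))$ for every non-interactive protocol (Lemma~\ref{lm:lbd}).}
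\label{tab}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|ccc}
\hline
 & Spherical Laplace & Smooth sensitivity \cite{LY24} & This paper\\
\hline\hline
Smoothing rate & $0$ & $\eps/m$ & $\eps/d$\\
\hline
Squared error & $\frac{m^2}{\eps^2n}K^2$ & $\frac{m}{(\eps n)^2}\sum_iB_1(x_i)^2$ & $\frac{m(d+\ln\ln n)}{(\eps n)^2}\sum_iB_2(x_i)^2$\\
\hline
Worst case, $K=1$ & $\frac{m^2}{\eps^2n}$ & $\frac{m^2}{\eps^2n}$ & $\frac{m(d+\ln\ln n)}{\eps^2n}$\\
\hline
\end{tabular}
\end{table}

\subsection{Matrix Smooth Sensitivity for Geo-Privacy}
We show that the price of pure GP is set by the dimension of the input, which is $2$ for locations, and not by the number of queries. We replace $B(x)^2$ by a positive semidefinite matrix $\Sigma(x)$, called a \emph{smooth matrix bound} (Definition~\ref{def:bound}). The basic example is $\Sigma(x)=B_2(x)^2I$. Throughout, $C$ and $c$ denote positive absolute constants, which may change from line to line.

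\begin{theorem}\label{thm:main}
Let $U$ have doubling dimension at most $d$, where $d\ge1$. Let $0\le\gamma\le\eps/(900d)$ and $0<\beta\le1/16$, let $\Sigma$ be a $\gamma$-smooth matrix bound for $f:U\to\R^m$, and put
\[
V(x):=\frac{C\,(d+\ln\ln(1/\beta))}{\eps^2}\,\Sigma(x).
\]
There is an $\eps$-GP mechanism $M$, with bias $b(x):=\E M(x)-f(x)$, such that for all $x\in U$,
\[
\E\big[(M(x)-f(x))(M(x)-f(x))^T\big]\preceq V(x),\qquad b(x)b(x)^T\preceq\beta^2V(x).
\]
If distinct points of $U$ are at least $\beta/\eps$ apart, then $M$ is exactly unbiased.
\end{theorem}

Neither term of the factor $d+\ln\ln(1/\beta)$ can be dropped. To state this, take the least value of $\sup_x\eps^2\,\E\|M(x)-f(x)\|^2$ over $\eps$-GP mechanisms whose bias has norm at most $\beta/\eps$ everywhere. Let $\mathcal R(m,d,\beta)$ be its supremum over all spaces $U$ of doubling dimension at most $d$ and all $1$-Lipschitz $f:U\to\R^m$.

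\begin{theorem}\label{thm:tight}
Let $d\ge8$, $0<\beta\le c/m^2$ and $\ell:=\ln\ln(1/\beta)$. Then
\[
c\,m\min\{m,\;d+\ell/\ln\ell\}\;\le\;\mathcal R(m,d,\beta)\;\le\;C\,m\min\{m,\;d+\ell\}.
\]
\end{theorem}

In particular, exact unbiasedness can force an error of order $m^2$ even when $d$ is constant. Some allowance for bias in Theorem~\ref{thm:main} is therefore necessary.

Matrix bounds also describe the difficulty of each function at each input. Let $\OPT_{\eps_0}(x)$ be the infimum of $\E\|M'(x)-f(x)\|^2$ over all $\eps_0$-GP mechanisms $M'$ that are unbiased for $f$ on $U$. The competitor $M'$ may be chosen with knowledge of $x$.

\begin{theorem}\label{thm:opt}
Let $U,d,\beta$ be as in Theorem~\ref{thm:main}, let $f:U\to\R^m$ have $\OPT_{\eps_0}<\infty$, and let $\eps:=C(d+\sqrt{\ln\ln(1/\beta)})\,\eps_0$. There is one $\eps$-GP mechanism $M$ such that for all $x\in U$,
\[
\E\|M(x)-f(x)\|^2\le\OPT_{\eps_0}(x),\qquad\|\E M(x)-f(x)\|^2\le\beta^2\,\OPT_{\eps_0}(x).
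\]
It is exactly unbiased if distinct points of $U$ are at least $\beta/\eps$ apart.
\end{theorem}

The proofs have to deal with three difficulties.
\begin{enumerate}
\item Gaussian noise has the right size but is not pure GP, and making it pure creates a bias. We show that this bias has a smaller \emph{Lipschitz constant} than $f$. It can then be estimated in the same way, and the corrections converge geometrically.
\item In high dimension, noise with covariance $\Sigma(x)$ reveals too much about $\Sigma(x)$. We use the matrix at a privately chosen point near $x$ instead. A random weight cancels the bias that arises when this point is far away.
\item At any one scale, a space of small doubling dimension exposes only a few directions of $f$. For the lower bound we braid many curves at many scales, and show that a Lipschitz function cannot follow the braiding at most of them.
\end{enumerate}

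The gain over \cite{LY24} is for $m$ large compared with $d$. Unlike \cite{LY24}, we need $U$ to be doubling, as all subsets of finite-dimensional normed spaces are. We have not optimized constants or running time, and we report no experiments.

\subsection{Related Work}
For one query, better noise distributions for smooth sensitivity were found by Bun and Steinke \cite{BS19} and by Hlad\'ik and T\v{e}tek \cite{HT24}. Asi and Duchi \cite{AD20} introduced the comparison with unbiased mechanisms of smaller budget that Theorem~\ref{thm:opt} uses. Their inverse sensitivity mechanism and its refinement in \cite{Dur25} are biased in general. Nikolov and Tang \cite{NT23} applied the Hammersley--Chapman--Robbins inequality to the covariance of unbiased private mean estimators, and Lemma~\ref{lm:hcr} follows their approach.

For many queries under local DP, that is, for the discrete metric, pure mechanisms with Gaussian-type error are known \cite{DJW18,ENU20}. Linear and range counting under local metric privacy was studied in \cite{XDHZ19}. Gaussian noise itself satisfies only relaxations of GP, such as concentrated GP \cite{LY23}. Liang, Shu and Yi \cite{LSY26} note that the mechanism of \cite{LY24} deteriorates with the number of queries. They privatize functions under the $L^2$ metric, and their pure GP mechanism has squared error of order $m^2$ for $m$ basis functions. Sufficiently differentiable functions of a Laplace-perturbed input can be debiased afterwards \cite{CDDFF25}, at a cost that depends on higher derivatives.

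The discounted envelope of densities in Lemma~\ref{lm:env} is not new. Fitzsimons \cite{Fit26} used it to make private multiplicative weights pure, and it is closely related to the extension theorem of Borgs, Chayes, Smith and Zadik \cite{BCSZ18}. A different route from approximate to pure DP appears in \cite{LWMW25}. What we add to the envelope is the Lipschitz estimate on its bias. Estimating a series by one random term is a standard device in simulation \cite{RG15}. Our multiscale lower bound is in the spirit of Laakso's spaces \cite{Laa00}, and its use of a fine net of the sphere recalls the lower bound for Lipschitz extension in \cite{JL84}.

\section{Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm and $\preceq$ for the positive semidefinite order. For $Q\succeq0$, let $\|v\|_Q^2:=v^TQv$. Note that $vv^T\preceq S$ implies $\|v\|_Q^2\le\tr(QS)$.

\subsection{Gaussian vectors}
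Let $g\sim\mathcal N(0,I)$. We use two standard facts; see \cite[Chapters 5 and 13]{BLM13}.

\paragraph{Concentration.} If $W$ is a $K$-Lipschitz function of $g$, then $\E e^{s(W-\E W)}\le e^{s^2K^2/2}$ for all $s$. Hence $L$ such functions satisfy $\E\max_jW_j\le\max_j\E W_j+K\sqrt{2\ln L}$.

\paragraph{Dudley's inequality.} If a finite set $P\subset\R^m$ can be covered by $N(s)$ balls of radius $s$ for each $s>0$, then $\E\max_{v\in P}\langle g,v\rangle\le C\int_0^\infty\sqrt{\ln N(s)}\,ds$.

\subsection{Doubling spaces}
The space $U$ has \emph{doubling dimension} at most $d$ if each closed ball $\Ball(x,r)$ is covered by at most $2^d$ balls of radius $r/2$. We always take $d\ge1$. Euclidean $\R^d$ has doubling dimension at most $d\log_25$. A set is \emph{$s$-separated} if its points are pairwise at least $s$ apart. An \emph{$s$-net} is a maximal $s$-separated set, so every point is within $s$ of it. Halving the radius until it is below $s/2$ shows that
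\begin{equation}\label{eq:pack}
|X\cap\Ball(x,r)|\le(4r/s)^d\qquad\text{for every $s$-separated $X$ and $r\ge s$.}
\end{equation}

\subsection{Geo-Privacy}
\begin{definition}[\cite{ABCP13,CABP13,LY23}]
A mechanism $M$ on $U$ is \emph{$(\eps,\delta)$-GP} if $\Pr[M(x)\in S]\le e^{\eps\dist(x,z)}\Pr[M(z)\in S]+\delta$ for all $x,z\in U$ and all measurable $S$. When $\delta=0$ we call it \emph{$\eps$-GP}, or pure.
\end{definition}
Pure budgets add under adaptive composition. They are preserved by post-processing and by mixing with data-independent probabilities.

Let $M$ be $\eps$-GP on a separable space, and fix $x_0$. We may choose the density $\Lambda_o(x)$ of $M(x)$ with respect to $M(x_0)$ so that, for every output $o$,
\begin{equation}\label{eq:lr}
\Lambda_o(x_0)=1\quad\text{and}\quad x\mapsto\ln\Lambda_o(x)\text{ is $\eps$-Lipschitz}.
\end{equation}
To do so, choose densities on a countable dense set, discard a null set of outputs, and extend by continuity.

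Call $B:U\to\R_{\ge0}$ a \emph{$\gamma$-smooth upper bound} for $f$ in $\ell_p$ if $\|f(z)-f(x)\|_p\le B(x)\dist(x,z)$ and $B(z)\le e^{\gamma\dist(x,z)}B(x)$ for all $x,z$. The following is the Student's $t$ mechanism of \cite{LY24}, with their parameters set to $\nu=3$ and $\eta=\sqrt3\eps/4$.

\begin{lemma}[\cite{LY24}]\label{lm:ly}
Let $B$ be a $\gamma$-smooth upper bound for $f:U\to\R$ with $\gamma\le\eps/6$. There is an unbiased $\eps$-GP mechanism for $f$ with variance $16B(x)^2/\eps^2$.
\end{lemma}

We also need the exponential mechanism \cite{MT07} over a net. We call its output an \emph{anchor}.

\begin{lemma}\label{lm:anchor}
Let $U$ have doubling dimension at most $d$, and let $\mathcal Y$ be a $d$-net. On input $x$, draw $Y\in\mathcal Y$ with probabilities $\pi_x(y)\propto e^{-6\dist(x,y)}$. This is $12$-GP, and $\E e^{a\dist(x,Y)}\le e^{9ad/5}$ for $0\le a\le5$.
\end{lemma}
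\begin{proof}
By \eqref{eq:pack},
\[
\sum_{y\in\mathcal Y}e^{-\dist(x,y)}\le\sum_{k\ge1}(4ke^{1-k})^d\le\Big(\sum_{k\ge1}4ke^{1-k}\Big)^d\le e^{3d}.
\]
The normalizer of $\pi_x$ is thus finite, and it is at least $e^{-6d}$. This gives the moment bound for $a=5$, and Jensen's inequality gives the rest. Moving $x$ by $t$ changes each weight, and the normalizer, by a factor of at most $e^{6t}$.
\end{proof}

\section{Matrix Smooth Sensitivity for Geo-Privacy}
\subsection{Defining Matrix Smooth Sensitivity}
\begin{definition}[Smooth matrix bound]\label{def:bound}
A map $\Sigma$ from $U$ to the positive semidefinite $m\times m$ matrices is a \emph{$\gamma$-smooth matrix bound} for $f:U\to\R^m$ if for all $x,z\in U$, with $t:=\dist(x,z)$,
\begin{enumerate}
\item $(f(z)-f(x))(f(z)-f(x))^T\preceq t^2e^{2\gamma t}\,\Sigma(x)$; and
\item $\Sigma(z)\preceq e^{2\gamma t}\,\Sigma(x)$.
\end{enumerate}
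The \emph{matrix smooth sensitivity} of $f$ is $S^*_\gamma(x):=\inf_\Sigma\tr\Sigma(x)$, taken over all such $\Sigma$.
\end{definition}

If $B$ is a $\gamma$-smooth upper bound in $\ell_2$, and in particular if it is one in $\ell_1$, then $B^2I$ is a $\gamma$-smooth matrix bound. Condition (2) gives $S^*_\gamma(z)\le e^{2\gamma t}S^*_\gamma(x)$. The next lemma shows that the definition is forced on us: the covariance of every unbiased mechanism has this form.

\begin{lemma}\label{lm:hcr}
If $M$ is $\eps_0$-GP and unbiased for $f$, with finite second moments, then $\eps_0^2\Cov M(\cdot)$ is an $(\eps_0/2)$-smooth matrix bound for $f$. Hence $S^*_{\eps_0/2}(x)\le\eps_0^2\,\OPT_{\eps_0}(x)$.
\end{lemma}
\begin{proof}
Fix $x,z$ and $\theta\in\R^m$, and let $a:=\eps_0\dist(x,z)$ and $u(o):=\langle\theta,o-f(x)\rangle$. The variance of $u(M(z))$ is at most $\E u(M(z))^2\le e^a\,\E u(M(x))^2$. This is condition (2); it also shows that a second moment that is finite at one input is finite at all. The density $\Lambda$ of $M(z)$ with respect to $M(x)$ has mean $1$ and lies in $[e^{-a},e^a]$. So its variance is at most $(e^a-1)(1-e^{-a})\le a^2e^a$. Under the law of $M(x)$, Cauchy--Schwarz gives
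\[
\langle\theta,f(z)-f(x)\rangle^2=\big(\E[(\Lambda-1)u]\big)^2\le a^2e^a\,\E u^2,
\]
which is condition (1).
\end{proof}

\subsection{GP Mechanisms with Smooth Matrix Bounds}
In this subsection $U$ has doubling dimension at most $d$, and $0<\beta\le1/16$. We write
\[
\lambda:=d+\ln\ln(1/\beta),\qquad R:=30d,\qquad\rho:=\beta/30.
\]

\subsubsection{Lipschitz functions on a ball}
Let $X_0\subseteq U$ be nonempty and $\rho$-separated, with diameter at most $4R$. It is finite by \eqref{eq:pack}. For a $1$-Lipschitz $F:X_0\to\R^m$ and $x\in X_0$, define
\[
W_x(g):=\max_{z\in X_0}\frac{\langle g,F(z)-F(x)\rangle}{\dist(x,z)},
\]
where the term $z=x$ is $0$. This quantity controls the privacy loss per unit distance of Gaussian noise, against all alternatives $z$ at once. It is a $1$-Lipschitz function of $g$.

\begin{claim}\label{clm:width}
$\E W_x\le C\sqrt\lambda$.
\end{claim}
\begin{proof}
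Let $L:=\lceil\log_2(4R/\rho)\rceil$, so that $\ln L\le C\lambda$. For $r\in\{2\rho,4\rho,\dots,2^L\rho\}$, let
\[
W_{x,r}:=\frac2r\max_{z\in X_0\cap\Ball(x,r)}\langle g,F(z)-F(x)\rangle\ge0.
\]
Each $z\ne x$ has $r/2\le\dist(x,z)\le r$ for one of these $r$, so $W_x\le\max_rW_{x,r}$. By \eqref{eq:pack}, the vectors in the definition of $W_{x,r}$ are covered by $(4r/s)^d$ balls of radius $s$ when $s\le r$, and by one ball when $s>r$. Dudley's inequality gives $\E W_{x,r}\le C\sqrt d$. Each $W_{x,r}$ is $2$-Lipschitz in $g$, so $\E W_x\le C\sqrt d+2\sqrt{2\ln L}$.
\end{proof}

Fix $\sigma:=C\sqrt\lambda$, with $C$ so large that $\sigma\ge16$, $\sigma^2\ge16R$, and $\sigma\ge2\E W_x$ for all $x$ and all $1$-Lipschitz $F$. For $z\in X_0$, let $p_z$ be the density of $\mathcal N(F(z),\sigma^2I)$. For \emph{any} $x\in U$, let
\[
q_x(o):=\max_{z\in X_0}e^{-\dist(x,z)}p_z(o),\qquad Z_x:=\int q_x,
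\]
and let $A_F(x)$ be a draw from $q_x/Z_x$.

\begin{lemma}[Gaussian envelope]\label{lm:env}
$A_F$ is $2$-GP on $U$. For $x\in X_0$ and unit $\theta$, we have $\E\langle\theta,A_F(x)-F(x)\rangle^2\le2\sigma^2$. On $X_0$, the bias $b_F(x):=\E A_F(x)-F(x)$ has norm at most $\frac14$ and is $\frac14$-Lipschitz.
\end{lemma}
\begin{proof}
The triangle inequality gives $q_x\le e^{\dist(x,x')}q_{x'}$, and hence the same bound for the normalizers. This proves privacy.

Fix $x\in X_0$. Then $r_x:=q_x-p_x\ge0$ and $Z_x=1+\int r_x\ge1$. Let $E_x:=\{r_x>0\}$. At $o=F(x)+\sigma g$,
\[
\frac{p_z(o)}{p_x(o)}\le e^{\langle g,F(z)-F(x)\rangle/\sigma}\le e^{\dist(x,z)W_x/\sigma}.
\]
So on $E_x$ we have $W_x>\sigma$ and $q_x/p_x\le e^{4R(W_x-\sigma)/\sigma}\le e^{\sigma(W_x-\sigma)/4}$. Put $\eta:=e^{-\sigma^2/32}$, and note that $\sigma\eta\le1/100$. By concentration,
\[
\int_{E_x}\frac{q_x^2}{p_x}\le\E e^{\sigma(W_x-\sigma)/2}\le e^{-\sigma^2/4+\sigma^2/8}=\eta^4.
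\]
Using $q_x\ge p_x$ and Cauchy--Schwarz, we get for every function $v$,
\begin{equation}\label{eq:bad}
\int_{E_x}p_x\le\int_{E_x}q_x\le\eta^4,\qquad\int_{E_x}|v|\,q_x\le\eta^2\|v\|_{L^2(p_x)}.
\end{equation}

Let $u_x(o):=\langle\theta,o-F(x)\rangle$, which is $\mathcal N(0,\sigma^2)$ under $p_x$. By \eqref{eq:bad}, $\int u_x^2q_x\le\sigma^2+\sqrt3\eta^2\sigma^2\le2\sigma^2$. Moreover,
\[
\langle\theta,b_F(x)\rangle=n_x/Z_x,\qquad\text{where }n_x:=\int u_xr_x\text{ satisfies }|n_x|\le\eta^2\sigma\le\tfrac18.
\]
This bounds the bias. It also gives the Lipschitz bound for pairs at distance more than $1$.

Now let $x,x'\in X_0$ with $t:=\dist(x,x')\le1$. The difference $u_x-u_{x'}$ is a constant of absolute value at most $t$. So $v:=1+|u_x|+|u_{x'}|$ has $L^4$ norm at most $2+2\cdot3^{1/4}\sigma\le3\sigma$ under both $p_x$ and $p_{x'}$. A point where $r_x>r_{x'}$ lies in $E_x$, and there
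\[
r_x-r_{x'}=(q_x-q_{x'})+(p_{x'}-p_x)\le t\,q_x+|p_{x'}-p_x|.
\]
Also $\int(p_{x'}-p_x)^2/p_x\le e^{t^2/\sigma^2}-1\le t^2$. We apply \eqref{eq:bad} to the first term. To the second we apply H\"older's inequality under $p_x$, with exponents $4,4,2$ for the factors $v$, $\mathbf 1_{E_x}$ and $|p_{x'}/p_x-1|$. This gives
\[
\int v\,(r_x-r_{x'})_+\le3\sigma\eta^2t+3\sigma\eta t\le6\sigma\eta t.
\]
Exchanging $x$ and $x'$ and adding, we get $\int v\,|r_x-r_{x'}|\le12\sigma\eta t$. Therefore $|Z_x-Z_{x'}|\le12\sigma\eta t$ and
\[
|n_x-n_{x'}|\le\int|u_x|\,|r_x-r_{x'}|+t\int r_{x'}\le13\sigma\eta t.
\]
Since $Z_x,Z_{x'}\ge1$ and $|n_{x'}|\le1$, we conclude that $|n_x/Z_x-n_{x'}/Z_{x'}|\le25\sigma\eta t\le t/4$. This holds for every unit $\theta$.
\end{proof}

The value of $\sigma$ does not depend on $F$, so the lemma can be applied to its own bias.

\begin{lemma}[Removing the bias]\label{lm:local}
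There is a $4$-GP mechanism $A_F^*$ on $U$ such that $\E A_F^*(x)=F(x)$ and $\Cov A_F^*(x)\preceq C\lambda I$ for all $x\in X_0$.
\end{lemma}
\begin{proof}
Let $F_0:=F$ and $F_{i+1}:=-4b_{F_i}$. By Lemma~\ref{lm:env}, every $F_i$ is $1$-Lipschitz on $X_0$, and $\|F_i\|\le1$ for $i\ge1$. Draw an integer $\iota\ge1$ with $\Pr[\iota=i]=2^{-i}$, and use two independent runs to output
\[
A_F^*(x):=A_{F_0}(x)+2^{-\iota}A_{F_\iota}(x).
\]
This is $4$-GP. For $x\in X_0$ its mean is $\sum_{i\ge0}4^{-i}\big(F_i(x)-F_{i+1}(x)/4\big)=F(x)$. In any unit direction, its error has $L^2$ norm at most $\sqrt2\sigma+\frac12(\sqrt2\sigma+1)\le3\sigma$.
\end{proof}

\subsubsection{Pure GP}
We now join the local mechanisms together. We allow each anchor to use its own matrix bound, which is what Theorem~\ref{thm:opt} needs.

\begin{lemma}[Anchored mechanism]\label{lm:global}
Let $\gamma\le\eps/(900d)$. For each $y\in U$, let $\Sigma_y$ be a $\gamma$-smooth matrix bound for $f$, and let $S_y:=\Sigma_y(y)$. Define
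\[
H_Q(x):=\sup_{y\in U}e^{-2\gamma\dist(x,y)}\tr(QS_y),
\]
and assume $H_I<\infty$. There is an $\eps$-GP mechanism $M$ that is unbiased on a $(\beta/\eps)$-net of $U$ and satisfies, for all $x\in U$ and all $Q\succeq0$,
\[
\E\|M(x)-f(x)\|_Q^2\le\frac{C\lambda}{\eps^2}H_Q(x),\qquad\|\E M(x)-f(x)\|_Q^2\le\beta^2\,\frac{C\lambda}{\eps^2}H_Q(x).
\]
\end{lemma}
\begin{proof}
Multiply the metric by $\eps/30$, the rate $\gamma$ by $30/\eps$, and the matrices by $(30/\eps)^2$. We may then assume that $\eps=30$ and $\gamma\le1/R$. Let $X$ be a $\rho$-net of $U$, and let $\mathcal Y$ and $\pi_x$ be as in Lemma~\ref{lm:anchor}.

\emph{Local mechanisms.} For $y\in\mathcal Y$, let $X_y:=X\cap\Ball(y,2R)$. For $z,z'\in X_y$, the two conditions on $\Sigma_y$ give
\[
(f(z)-f(z'))(f(z)-f(z'))^T\preceq e^{12}\dist(z,z')^2S_y.
\]
By condition (1), $f(z)-f(y)$ lies in the range of $S_y$. Taking the inverse on that range, $F(z):=e^{-6}S_y^{-1/2}(f(z)-f(y))$ is $1$-Lipschitz on $X_y$. Define $M_y:=f(y)+e^6S_y^{1/2}A_F^*$. By Lemma~\ref{lm:local}, $M_y$ is $4$-GP on $U$, and
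\begin{equation}\label{eq:loc}
\E M_y(z)=f(z),\qquad\E\|M_y(z)-f(z)\|_Q^2\le C\lambda\tr(QS_y)\qquad\text{for }z\in X_y.
\end{equation}

\emph{Weights.} Let $\chi_y(x)$ be $2-\dist(x,y)/R$ clipped to $[0,1]$, and put
\[
s(x):=\sum_y\pi_x(y)\chi_y(x),\qquad w_y(x):=\chi_y(x)/s(x).
\]
By Lemma~\ref{lm:anchor} and Markov's inequality, $0\le1-s(x)\le e^{9d-5R}=e^{-141d}$. For $t:=\dist(x,x')\le1$,
\begin{align*}
|s(x)-s(x')|&\le\sum_y\pi_{x'}(y)\,|\chi_y(x)-\chi_y(x')|+\sum_y|\pi_x(y)-\pi_{x'}(y)|\,(1-\chi_y(x))\\
&\le t/R+(e^{12t}-1)e^{-141d}\le2t/R.
\end{align*}
For $t>1$ the same bound follows from $|s(x)-s(x')|\le e^{-141d}$. Hence each $w_y$ is $(4/R)$-Lipschitz.

\emph{The mechanism.} On input $x$, draw independent anchors $Y,Y'\sim\pi_x$. With fresh randomness, run $M_Y(x)$ and compute $\hat w:=w_Y(x)+\mathrm{Lap}(4/R)$, where $\mathrm{Lap}(b)$ is Laplace noise of scale $b$. Output
\[
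M(x):=\hat w\,M_Y(x)+(1-\hat w)f(Y').
\]
The four steps use a total budget of $12+12+4+1\le30$.

\emph{Mean on the net.} Let $x\in X$, and write
\begin{equation}\label{eq:split}
M(x)-f(x)=\hat w\,\big(M_Y(x)-f(x)\big)+(1-\hat w)\big(f(Y')-f(x)\big).
\end{equation}
Both terms are square integrable, as we show below. Given $Y=y$, the first has mean $w_y(x)(\E M_y(x)-f(x))$. This is zero, since either $x\in X_y$ or $w_y(x)=0$. The second has mean zero because $\E\hat w=1$ and $Y'$ is independent of $\hat w$.

\emph{Second moment on the net.} Write $H:=H_Q(x)$. For all $z\in U$, with $t:=\dist(x,z)$, the definition of $H$ and condition (1) for $\Sigma_x$ give
\begin{equation}\label{eq:H}
\tr(QS_z)\le e^{2t/R}H,\qquad\|f(z)-f(x)\|_Q^2\le t^2e^{2t/R}H.
\end{equation}
Condition on $Y=y$, and let $T:=\dist(x,y)$. If $T\le2R$, then \eqref{eq:loc} and \eqref{eq:H} give $\E\|M_y(x)-f(x)\|_Q^2\le C\lambda H$. If $T>2R$, choose $z\in X_y$ within distance $1$ of $y$. The privacy of $M_y$ gives
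\begin{align*}
\E\|M_y(x)-f(x)\|_Q^2&\le e^{4(T+1)}\,\E\|M_y(z)-f(x)\|_Q^2\\
&\le e^{4(T+1)}\big(C\lambda+(T+1)^2\big)e^{2(T+1)/R}H\le C\lambda e^{4.5T}H.
\end{align*}
By Lemma~\ref{lm:anchor}, $\E[e^{4.5T}\mathbf 1\{T>2R\}]\le e^{9d-R}\le1$. Since $\E[\hat w^2\mid Y]\le2$, the first term of \eqref{eq:split} has second moment at most $C\lambda H$. For the second term,
\begin{gather*}
\E(1-\hat w)^2\le\frac{32}{R^2}+\frac1{s(x)}-1\le\frac{33}{R^2},\\
\E\|f(Y')-f(x)\|_Q^2\le H\,\E[T^2e^{2T/R}]\le R^2H\,\E e^{3T/R}\le2R^2H.
\end{gather*}
By independence, its second moment is at most $66H$.

\emph{Points off the net.} For $x\in U$, choose $z\in X$ within distance $\rho$. Then $H_Q(z)\le2H_Q(x)$ and $\|f(z)-f(x)\|_Q^2\le2\rho^2H_Q(x)$. The density $\Lambda$ of $M(x)$ with respect to $M(z)$ lies in $[e^{-\beta},e^\beta]$, so the second moment bound passes from $z$ to $x$ with a larger constant. Finally,
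\[
\|\E M(x)-f(z)\|_Q=\big\|\E[(\Lambda-1)(M(z)-f(z))]\big\|_Q\le2\beta\sqrt{C\lambda H_Q(z)},
\]
and the triangle inequality gives the bound on the bias.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\Sigma_y:=\Sigma$ for all $y$. By condition (2), $H_Q(x)=\tr(Q\Sigma(x))$. Apply Lemma~\ref{lm:global} with $Q=\theta\theta^T$ for every $\theta$. If $U$ is $(\beta/\eps)$-separated, the net is all of $U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Let $\gamma:=\eps_0/2$. We may assume that $f$ is not constant, so $0<S_\gamma^*<\infty$ by condition (1) and Lemma~\ref{lm:hcr}. Choose $\Sigma_y$ with $\tr\Sigma_y(y)\le2S_\gamma^*(y)$. Then $H_I(x)\le2S_\gamma^*(x)\le2\eps_0^2\,\OPT_{\eps_0}(x)$. For a large enough constant in the definition of $\eps$, we have $\gamma\le\eps/(900d)$ and $2C\lambda\eps_0^2\le\eps^2$, where $C$ is the constant of Lemma~\ref{lm:global}. Apply that lemma with $Q=I$.
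\end{proof}

\begin{corollary}[Aggregation]\label{cor:agg}
Suppose $n\ge256$ users independently run the mechanism of Theorem~\ref{thm:main} with $\beta=n^{-1/2}$. Then for all $\theta\in\R^m$,
\[
\E\Big\langle\theta,\frac1n\sum_i\big(M(x_i)-f(x_i)\big)\Big\rangle^2\le\frac{C(d+\ln\ln n)}{(\eps n)^2}\sum_i\theta^T\Sigma(x_i)\theta.
\]
\end{corollary}
\begin{proof}
The variance is at most $n^{-2}\sum_i\theta^TV(x_i)\theta$. The squared bias is at most $\beta^2n^{-1}\sum_i\theta^TV(x_i)\theta$, which is the same quantity.
\end{proof}

\subsubsection{Approximate GP}
With $\delta>0$, the remaining bias can be removed on any doubling space.

\begin{corollary}
Let $U,\gamma,\Sigma$ be as in Theorem~\ref{thm:main}, and let $0<\delta\le1/256$. There is an exactly unbiased $(\eps,\delta)$-GP mechanism with covariance at most $C(d+\ln\ln(1/\delta))\Sigma(x)/\eps^2$.
\end{corollary}
\begin{proof}
Take $M$ from Theorem~\ref{thm:main} with $\beta=\sqrt\delta$. Let $M'(x)$ be $M(x)-b(x)/\delta$ with probability $\delta$, and $M(x)$ otherwise. It is unbiased, and its covariance is at most $V(x)+b(x)b(x)^T/\delta\preceq2V(x)$. For any event $S$,
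\[
\Pr[M'(x)\in S]\le(1-\delta)e^{\eps\dist(x,z)}\Pr[M(z)\in S]+\delta\le e^{\eps\dist(x,z)}\Pr[M'(z)\in S]+\delta.\qedhere
\]
\end{proof}

\section{Lower Bounds}
\subsection{The Dimension}
The term $d$ is necessary already in Euclidean space, even for protocols that may be biased.

\begin{lemma}\label{lm:lbd}
Let $1\le d\le m$ be integers. There is a $1$-Lipschitz $f:\R^d\to\R^m$ with the following property. Suppose $n\ge160m^4$ users independently send one $\eps$-GP message each, and $\hat\mu$ is computed from the messages. Then for some inputs,
\[
\E\Big\|\hat\mu-\frac1n\sum_if(x_i)\Big\|^2\ge\frac{md}{32\,\eps^2n}.
\]
\end{lemma}
The function sends $\lfloor m/d\rfloor$ nearby cubes isometrically into orthogonal directions, and each cube contributes its own error. The proof is a Fisher information argument, given in Appendix~\ref{app:lbd}.

\subsection{The Bias}
\begin{lemma}\label{lm:lbb}
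Let $1\le k\le m$ be integers. There are a space $U$ of doubling dimension at most $8$ and a $1$-Lipschitz $f:U\to\R^m$ with the following property. If $M$ is $\eps$-GP and its bias has norm at most $\exp(-(2k)^{Ck})/(m\eps)$ everywhere, then for every $x\in U$,
\[
\E\|M(x)-f(x)\|^2\ge\frac{mk}{4000\,\eps^2}.
\]
\end{lemma}

By scaling we may take $\eps=1$. Let $p_1,\dots,p_N$ be a $\frac1{2k}$-net of the unit sphere in $\R^k$. A volume argument gives $2\le N\le(5k)^k$. Put
\[
\kappa:=\frac1{8N^3},\qquad\zeta:=\frac{\kappa}{2k},\qquad K:=\frac4\zeta,\qquad L:=\frac1{\zeta^2},\qquad J:=\lfloor m/k\rfloor.
\]
Both $K$ and $L$ are integers. Let $\T:=\R/\mathbb Z$, with the circular distance $|t-t'|$.

\paragraph{The braid.} We first construct curves $\xi_1,\dots,\xi_N:\T\to[0,1]^2$ that are $1$-Lipschitz in $\ell_\infty$ and satisfy
\begin{equation}\label{eq:braid}
\min_t\|\xi_a(t)-\xi_b(t)\|_\infty=\kappa\|p_a-p_b\|\qquad\text{for all }a,b.
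\end{equation}
Curve $a$ normally rests at $(2\kappa a,0)$. Divide $\T$ into $N^2$ equal slots, one for each ordered pair. During slot $(a,b)$ with $a\ne b$, only curve $a$ moves. It rises to height $2\kappa$, travels horizontally until it is above curve $b$, descends to height $\kappa\|p_a-p_b\|$, and retraces its route. The route has length at most $4\kappa(N+1)\le N^{-2}$, so unit speed suffices. Except for this approach to $b$, all curves stay at least $2\kappa$ apart. This gives \eqref{eq:braid}.

\paragraph{The space and the function.} We repeat the braid at $L$ scales. Let $U:=[J]\times\T\times[N]^L$ and $\dist:=D/J$, where for $x=(j,t,\mathbf a)$ and $x'=(j',t',\mathbf a')$,
\[
D(x,x'):=\max\Big\{|j-j'|,\ |t-t'|,\ \max_{1\le l\le L}K^{-l}\big\|\xi_{a_l}(K^lt)-\xi_{a'_l}(K^lt')\big\|_\infty\Big\}.
\]
Each map $t\mapsto K^{-l}\xi_a(K^lt)$ is $1$-Lipschitz. So $D=|t-t'|$ when $j=j'$ and $\mathbf a=\mathbf a'$, and \eqref{eq:braid} gives
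\begin{equation}\label{eq:sep}
2D(x,x')\ge K^{-l}\kappa\|p_{a_l}-p_{a_l'}\|\ge K^{-l}\zeta\qquad\text{whenever }a_l\ne a'_l.
\end{equation}
Thus $\dist$ is a metric, and $U$ has diameter at most $1$. Group the first $Jk$ output coordinates into $J$ blocks of size $k$. Let block $j$ of $f(j,t,\mathbf a)$ be
\[
\frac{\kappa}{4J}\sum_{l=1}^LK^{-l}p_{a_l},
\]
and let all its other coordinates be $0$.

\begin{claim}
$U$ has doubling dimension at most $8$, and $f$ is $1$-Lipschitz.
\end{claim}
\begin{proof}
Consider a ball of $D$-radius $r$. If $K^{-l}>2r/\zeta=Kr/2$, then $a_l$ is constant on the ball by \eqref{eq:sep}, so level $l$ contributes at most $|t-t'|$ to distances within it. If $K^{-l}\le r/2$, level $l$ contributes at most $r/2$. At most one level $l$ is left. On the ball, $j$, $t$ and the two coordinates of $K^{-l}\xi_{a_l}(K^lt)$ each range over an interval or arc of length at most $2r$. Cutting each range into four equal parts divides the ball into at most $2^8$ sets of diameter at most $r/2$.

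If $j\ne j'$, then $\dist(x,x')\ge1/J$, while $\|f\|\le1/(2J)$. Suppose $j=j'$, and let $l$ be the first level with $a_l\ne a'_l$; if there is none, $f(x)=f(x')$. Since $2/(K-1)\le1/(2k)\le\|p_{a_l}-p_{a'_l}\|$, inequality \eqref{eq:sep} gives
\[
\|f(x)-f(x')\|\le\frac{\kappa K^{-l}}{4J}\Big(\|p_{a_l}-p_{a'_l}\|+\frac2{K-1}\Big)\le\frac{D(x,x')}J.\qedhere
\]
\end{proof}

Now let $t$ be uniform on $\T$, and let $u_1,\dots,u_L$ be uniform on the unit sphere, all independent. Let $a_l$ be the index of a net point nearest to $u_l$. For $j\in[J]$ and $\phi:U\to\R$, define
\[
\mathcal T_j\phi:=\frac1L\sum_{l=1}^L\frac{JK^l}{\kappa}\,\E\big[u_l\,\phi(j,t,\mathbf a)\big]\in\R^k.
\]
The next claim is the main step. At a typical level, the average of $\phi$ along a curve is nearly a Lipschitz function of $p_{a_l}$, although different pairs of curves approach each other at different times.

\begin{claim}\label{clm:T}
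If $\phi$ is $1$-Lipschitz, then $\|\mathcal T_j\phi\|\le2/k$.
\end{claim}
\begin{proof}
The function $\varphi(t,\mathbf a):=J\phi(j,t,\mathbf a)$ is $1$-Lipschitz with respect to $D$. For fixed $\mathbf a$, its Fourier coefficients $c_n$ in $t$ therefore satisfy $\sum_n|nc_n|^2\le1/(4\pi^2)$. Put
\[
E_l(\mathbf a):=K^l\sum_{i\ne0}|c_{iK^l}|.
\]
By Cauchy--Schwarz and $\sum_{i\ne0}|i|^{-3/2}\le6$, we have $E_l^2\le6\sum_{i\ne0}|i|^{-1/2}\,|iK^lc_{iK^l}|^2$. For a given $n\ne0$, the weights $|i|^{-1/2}$ over all ways of writing $n=iK^l$ sum to at most $\sum_{s\ge0}K^{-s/2}\le2$. Hence $\sum_lE_l^2\le12/(4\pi^2)\le1$, and
\begin{equation}\label{eq:scales}
\frac1L\sum_lE_l(\mathbf a)\le L^{-1/2}=\frac{\kappa}{2k}.
\end{equation}
For any $\tau\in\T$, averaging over the $K^l$ solutions of $K^lt=\tau$ removes all frequencies that are not multiples of $K^l$. So this average of $\varphi(\cdot,\mathbf a)$ is within $K^{-l}E_l(\mathbf a)$ of $\int\varphi(t,\mathbf a)\,dt$.

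Fix $l$ and all entries of $\mathbf a$ other than $a_l$. As functions of $a=a_l$, let
\[
\psi(a):=\frac{K^l}\kappa\int\varphi(t,\mathbf a)\,dt,\qquad\alpha(a):=\frac{E_l(\mathbf a)}\kappa.
\]
Given $a$ and $b$, let $\tau$ attain the minimum in \eqref{eq:braid}. Whenever $K^lt=\tau$, changing $a_l$ from $a$ to $b$ moves the point by $K^{-l}\kappa\|p_a-p_b\|$ in the metric $D$. Averaging over these $t$ gives
\[
|\psi(a)-\psi(b)|\le\|p_a-p_b\|+\alpha(a)+\alpha(b).
\]
It follows that the $1$-Lipschitz function $\Psi(v):=\min_b\{\psi(b)+\alpha(b)+\|v-p_b\|\}$ on $\R^k$ satisfies $|\Psi(p_a)-\psi(a)|\le\alpha(a)$. So $|\Psi(u_l)-\psi(a_l)|\le\frac1{2k}+\alpha(a_l)$. By the divergence theorem, $\E[u_l\Psi(u_l)]$ is $1/k$ times the average of $\nabla\Psi$ over the unit ball, and hence has norm at most $1/k$. Taking expectations over $u_l$ only,
\[
\big\|\E[u_l\psi(a_l)]\big\|\le\frac1k+\frac1{2k}+\E\alpha(a_l).
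\]
Average over the other entries of $\mathbf a$ and over $l$, and apply \eqref{eq:scales}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:lbb}]
Since $1/\zeta=16kN^3\le16k(5k)^{3k}$, we can choose $C$ so that the assumed bias is at most $\kappa/(16JK^L)$. Fix $x_0\in U$. We may assume that $M(x_0)$ has a finite second moment. Fix $j\in[J]$, and use a subscript $j$ for block $j$ of a vector. For $G:U\to\R^k$, let
\[
\Theta(G):=\frac1L\sum_{l=1}^L\frac{JK^l}\kappa\,\E\langle u_l,G(j,t,\mathbf a)\rangle.
\]
The $u_l$ are independent with mean zero. So $\Theta$ vanishes on constants, and $\Theta(f_j)=\frac14\E\langle u_1,p_{a_1}\rangle\ge\frac7{32}$. Let $G(x):=\E M(x)_j$. The bound on the bias gives $\Theta(G)\ge\frac7{32}-\frac1{16}\ge\frac18$.

On the other hand, let $o\sim M(x_0)$ and take $\Lambda_o$ from \eqref{eq:lr}. It is $e$-Lipschitz, because $U$ has diameter at most $1$. We have $G(x)-f_j(x_0)=\E[(o_j-f_j(x_0))\Lambda_o(x)]$. By Fubini's theorem and Claim~\ref{clm:T},
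\[
\Theta(G)=\E\langle o_j-f_j(x_0),\mathcal T_j\Lambda_o\rangle\le\frac{2e}k\,\E\|o_j-f_j(x_0)\|.
\]
Thus each block has mean squared error at least $k^2/(16e)^2$. Summing over the $J\ge m/(2k)$ blocks proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Noise with density proportional to $e^{-\eps\|\cdot\|}$ gives $\mathcal R\le m(m+1)$. If $d+\ell\le m$, apply Theorem~\ref{thm:main} with $\Sigma=I$ and with $\beta^2$ in place of $\beta$. The bias is at most $\beta^2\sqrt{Cm}/\eps\le\beta/\eps$, so $\mathcal R\le Cm(d+\ell)$.

For the lower bound, use Lemma~\ref{lm:lbd} in dimension $d':=\min\{m,\lfloor d/3\rfloor\}$, with $n=160m^4$ users whose reports are averaged. This gives $\mathcal R+n\beta^2\ge md'/32$, so $\mathcal R\ge md'/64$ when $\beta\le c/m^2$. Next, let $k\le m$ be the largest integer with $\exp(-(2k)^{Ck})\ge\sqrt\beta$. For small enough $c$ it exists, and $k=\Omega(\min\{m,\ell/\ln\ell\})$. Since $\beta\le\sqrt\beta/m$, Lemma~\ref{lm:lbb} gives $\mathcal R\ge mk/4000$. The larger of the two bounds has the stated order.
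\end{proof}

\section{Applications}
\subsection{Batches of Scalar Queries}
Suppose we have $m$ scalar queries, each with its own smooth upper bound $B_j$, such as the one-way and two-way threshold functions of \cite{LY24}. Splitting the budget in Lemma~\ref{lm:ly} gives variance $O(m^2B_j(x)^2/\eps^2)$ per query, and needs $\gamma=O(\eps/m)$. Here an anchor together with coordinate sampling, a standard tool in local DP \cite{WXY19}, already does better. The resulting mechanism has no bias on any doubling space.

\begin{lemma}
Let $U$ have doubling dimension at most $d\le m$, and let $\gamma\le\eps/(24d)$. For $j\in[m]$, let $B_j$ be a $\gamma$-smooth upper bound for $f_j:U\to\R$. There is an exactly unbiased $\eps$-GP mechanism for $(f_1,\dots,f_m)$ whose $j$-th coordinate has variance at most $Cmd\,B_j(x)^2/\eps^2$.
\end{lemma}
\begin{proof}
Scale the metric so that $\eps=24$ and $\gamma\le1/d$. Draw an anchor $Y$ by Lemma~\ref{lm:anchor}, and a uniform set $S\subseteq[m]$ of size $k:=\lceil d\rceil$. For $j\in S$, obtain $\tilde f_j$ from Lemma~\ref{lm:ly} with budget $12/k\ge6\gamma$. The total budget is $24$. Let $I_j:=\frac mk\mathbf 1\{j\in S\}$, and output $f_j(Y)+I_j(\tilde f_j-f_j(Y))$. Its error is
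\[
I_j\big(\tilde f_j-f_j(x)\big)+(I_j-1)\big(f_j(x)-f_j(Y)\big),
\]
which has mean zero. We have $\E I_j^2=m/k$ and $\E\dist(x,Y)^2\le d^2\,\E e^{\dist(x,Y)/d}\le7d^2$. So the variance is at most $\frac mk(k^2/9+7d^2)B_j(x)^2$.
\end{proof}

\subsection{Gaussian Kernel Density Estimation}
When the queries are correlated, a matrix bound can remove the dependence on $m$ altogether. Fix a bandwidth $h>0$ and any points $t_1,\dots,t_m\in\R^d$, and let $f_j(x):=e^{-\|x-t_j\|^2/(2h^2)}$.

\begin{lemma}\label{lm:kde}
If $\gamma\le1/(h\sqrt d)$, then $f=(f_1,\dots,f_m)$ has a $\gamma$-smooth matrix bound with $\Sigma(x)_{jj}\le100\,h^{-2}e^{-2\gamma\|x-t_j\|}$ for all $j$.
\end{lemma}

The matrix is a localized form of the kernel covariance that Hall, Rinaldo and Wasserman \cite{HRW13} use for approximate central DP. We derive it in Appendix~\ref{app:kde}. With $\gamma=\min\{c\eps/d,\,1/(h\sqrt d)\}$, Corollary~\ref{cor:agg} shows that one pure $\eps$-GP message per user gives mean squared error at most
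\[
\frac{C(d+\ln\ln n)}{(\eps nh)^2}\sum_{i=1}^ne^{-2\gamma\|x_i-t_j\|}
\]
at each $t_j$, however many query points there are.

\section{Conclusions}
On doubling spaces, smooth sensitivity under pure GP works with Euclidean and matrix-valued bounds, and neither its smoothing rate nor its noise per direction depends on the number of queries. Theorem~\ref{thm:tight} determines the cost up to a factor of $\ln\ln\ln(1/\beta)$, which we have not closed. The space in Lemma~\ref{lm:lbb} is not Euclidean, so that lemma does not decide whether the doubly logarithmic term is needed in $\R^d$. It would also be useful to have an efficient version of the mechanism with small constants.

\appendix
\section{Deferred Proofs}
\subsection{Proof of Lemma~\ref{lm:lbd}}\label{app:lbd}
We follow the proof of the van Trees inequality \cite{GL95}. Let $k:=\lfloor m/d\rfloor$ and $a:=1/(2k\sqrt d\,\eps)$. For $j\in[k]$ and $s\in[d]$, let coordinate $s$ of block $j$ of $f(x)$ be the $s$-th coordinate of $x-(j-1)a\mathbf 1$, clipped to $[0,a]$. All other coordinates of $f$ are $0$. For fixed $s$, the absolute changes of these $k$ values add up to at most the absolute change in coordinate $s$ of $x$. So $f$ is $1$-Lipschitz.

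Draw $\theta_1,\dots,\theta_k\in(0,a)^d$ with independent coordinates of density $\frac2a\sin^2(\pi t/a)$. This density vanishes at both ends and has Fisher information $4\pi^2/a^2$. Given $\theta$, let the inputs be independent and uniform over the $k$ points $z_j:=(j-1)a\mathbf 1+\theta_j$. Block $j$ of $\mu:=\frac1k\sum_lf(z_l)$ is then $\mu_j=\theta_j/k+\text{const}$.

A message $o$ has density $\frac1k\sum_l\Lambda_o(z_l)$, where $\Lambda_o$ is given by \eqref{eq:lr} for that user's mechanism. The points $z_l$ are within $1/(2\eps)$ of each other. Hence, almost everywhere,
\[
\Big\|\nabla_{\theta_j}\ln\sum_l\Lambda_o(z_l)\Big\|\le\frac{\eps\,\Lambda_o(z_j)}{\sum_l\Lambda_o(z_l)}\le\frac{\sqrt e\,\eps}k.
\]
Given $\theta$, these gradients have mean zero and are independent across users. Let $G_j$ be the gradient in $\theta_j$ of the logarithm of the joint density of $\theta$ and all the messages. Since $n\ge160k^4d^2$,
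\[
\E\|G_j\|^2\le\frac{en\eps^2}{k^2}+\frac{4\pi^2d}{a^2}=\frac{en\eps^2}{k^2}+16\pi^2k^2d^2\eps^2\le\frac{4n\eps^2}{k^2}.
\]
We may assume that $\hat\mu$ has a finite second moment. Integration by parts in $\theta_j$ gives $\E\langle\hat\mu_j-\mu_j,G_j\rangle=d/k$. By Cauchy--Schwarz, $\E\|\hat\mu_j-\mu_j\|^2\ge d^2/(4n\eps^2)$, so
\[
\E\|\hat\mu-\mu\|^2\ge\frac{kd^2}{4n\eps^2}.
\]
The empirical mean $\bar f:=\frac1n\sum_if(x_i)$ satisfies $\E\|\bar f-\mu\|^2\le kda^2/(4n)=1/(16kn\eps^2)$, which is at most a quarter of the last bound. By the triangle inequality in $L^2$,
\[
\E\|\hat\mu-\bar f\|^2\ge\frac{kd^2}{16n\eps^2}\ge\frac{md}{32n\eps^2}.
\]
Some fixed choice of inputs has at least this error.\qed

\subsection{Proof of Lemma~\ref{lm:kde}}\label{app:kde}
Let $\Phi_x$ be the square root of the density of $\mathcal N(x,h^2I/4)$. Completing the square gives $f_j(x)=\int\Phi_{t_j}\Phi_x$. Define
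\[
\Sigma(x)_{jl}:=\frac{13}{h^2}\int\Phi_{t_j}(s)\Phi_{t_l}(s)\,e^{-2\gamma\|s-x\|}\,ds.
\]
For $\theta\in\R^m$ and $\Psi:=\sum_j\theta_j\Phi_{t_j}$, we have $\theta^T\Sigma(x)\theta=13h^{-2}\int\Psi(s)^2e^{-2\gamma\|s-x\|}\,ds$. So $\Sigma(x)\succeq0$, and condition (2) follows from the triangle inequality.

Let $g\sim\mathcal N(0,I_d)$. By concentration, $\E e^{2\gamma h\|g\|}\le e^{2\gamma h\sqrt d+2\gamma^2h^2}\le e^4$. Hence $\E[g_1^2e^{\gamma h\|g\|}]\le\sqrt3\,e^2\le13$. The derivative of $\langle\theta,f\rangle$ at $x$ in a unit direction $v$ is $\int\Psi(s)\,2h^{-2}\langle s-x,v\rangle\,\Phi_x(s)\,ds$. By Cauchy--Schwarz and the substitution $s=x+hg/2$, its square is at most
\[
h^{-2}\,\E\big[g_1^2e^{\gamma h\|g\|}\big]\int\Psi(s)^2e^{-2\gamma\|s-x\|}\,ds\le\theta^T\Sigma(x)\theta.
\]
Integrating along the segment from $x$ to $z$ and using condition (2) gives condition (1). Finally, $\|s-x\|\ge\|x-t_j\|-\|s-t_j\|$, so
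\[
\Sigma(x)_{jj}\le13h^{-2}e^{-2\gamma\|x-t_j\|}\,\E e^{\gamma h\|g\|}\le13e^2h^{-2}e^{-2\gamma\|x-t_j\|}.
\]
Since $13e^2\le100$, this proves the lemma.\qed

\end{document}
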